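# Encrypted MPC on Two Non-Colluding Servers with Communication Nearly Linear in the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much two servers must communicate to compute a Model Predictive Control (MPC) input for a client whose data they may not learn. The system is linear, the cost is convex quadratic, and there are $d$ linear constraints on inputs and states, including a box on the inputs. The servers are semi-honest and do not collude. Under decisional composite residuosity, the assumption behind Paillier encryption, we give a private protocol that solves the problem with $l$-bit fixed-point data up to an error $\epsilon$ in cost and in constraint violation. After a reusable setup, and apart from the upload of the state, the servers exchange $O(dL\log^3 d)$ bits per time step, where $L=O(l+\log(d/\epsilon))$. This bound does not involve the condition number, the size of the multipliers or the security parameter, and the model may be private too. The protocol is an interior point method that transmits only sparse corrections to a coarse estimate of its iterate. The servers' local computation is polynomial but large. We also show that a smaller exponent of $d$ would give a polynomial saving in communication for all Boolean circuits of polylogarithmic depth, apart from the upload of their inputs.

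## I. Introduction

A controller that runs in the cloud sees everything its plant measures. MPC is a natural candidate for outsourcing, since it solves an optimization problem at every sample, and the data of that problem are often confidential.

Alexandru, Morari and Pappas [1] showed how to solve input-constrained MPC problems on Paillier ciphertexts, and raised the question of how privacy trades off against computation, communication and performance. They run the projected fast gradient method. Its linear steps are local, but its projections require interaction. Their two-server protocol performs two encrypted comparisons per variable in every iteration, and the standard guarantee calls for about $\sqrt\kappa\log(1/\epsilon)$ iterations, where $\kappa$ is the condition number. They exclude state constraints because the multipliers have no a priori bound, which obstructs a fixed-point design.

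Communication proportional to the dimension times the number of iterations is typical of secure iterative solvers. Fully homomorphic encryption [2] avoids it, but to our knowledge no such scheme is known under Paillier's assumption. We show that the product can be avoided under that assumption alone.

### A. Contributions

Our main result is Theorem 3. Consider a convex quadratic MPC problem with $l$-bit data and $d$ two-sided linear constraints, which include an input box. Under decisional composite residuosity and after a one-time setup, two semi-honest, non-colluding servers can solve it privately, up to $\epsilon$ in cost and constraint violation, with

$$O(dL\log^3 d)\ \text{ bits in }\ O(\sqrt d\,L\log^2 d)\ \text{ rounds},\qquad L=O(l+\log(d/\epsilon)),$$

in addition to the upload of the state. Up to logarithmic factors, the entire optimization costs as much communication as sending one $d$-dimensional vector of $L$-bit numbers. State constraints are allowed, and neither a Slater point nor a bound on the multipliers is needed. The message schedule is independent of the private data. Online, the client only splits her state into two random shares and subtracts two answers.

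The construction has two parts. First, the servers keep a secret tape of bits. They can evaluate determinants and similar functions of the tape without interaction, and they pay only for the bits they append (Theorem 1). Second, we design an interior point method whose exact iterate is such a function of a tape of nearly linear length (Theorem 2 and Section VI). Proposition 1 describes an obstacle to improving the exponent of $d$.

### B. Related work

Quadratic programs with general inequalities are solved on Paillier ciphertexts in [3], again with an interactive projection in every iteration. Other encrypted MPC schemes leave the point location of explicit MPC to the client [4], take one gradient step per sample [5], or use a variational approximation [6]. A recent two-party protocol evaluates linear control laws in one round [7]. Secure simplex methods [8] update a shared tableau at every pivot.

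Homomorphic secret sharing, due to Boyle, Gilboa and Ishai [9], lets two parties evaluate branching programs without interaction. We use its Paillier version [10], [11], in the form given by Roy and Singh [11]. For general layered circuits, these techniques and their successors [12], [13] save at most polylogarithmic factors over the circuit size. Using them for each Newton step of a standard interior point method would still transmit $d$ values in each of about $\sqrt d\,L$ steps. We know of no earlier protocol under Paillier's assumption that achieves communication nearly linear in $d$ for this problem.

Masking with a shallow pseudorandom function is a standard companion of homomorphic secret sharing, and local truncation of shares comes from [14]. Section IV assembles these known tools.

On the optimization side, we use the robust interior point method of Cohen, Lee and Song [15], with an approximate gradient as in van den Brand [16]. Lemma 4 adapts their potential argument, as presented in [17]. The counting of lazy updates goes back to Karmarkar [18], and implicit iterates with detection of large changes appear in [19]. These algorithms branch on the data and feed real-valued results back into the iteration. Our contribution is a division-free version with a fixed schedule, in which everything fed back fits in $O(dL\log^3d)$ bits.

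## II. Problem setup

Consider the system $x(t+1)=Ax(t)+Bu(t)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and a receding horizon problem of length $N$. Eliminating the predicted states gives a problem in the input sequence $U\in\mathbb R^r$, $r=Nm$:

$$\min_U\ J(U)=\tfrac12U^\top HU+f^\top U\quad\text{s.t.}\quad g^-\preceq GU\preceq g^+, \tag{1}$$

where $G\in\mathbb R^{d\times r}$, $f=F^\top x(t)$ and $g^\pm=g_0^\pm+Ex(t)$. The first $m$ entries of the solution are applied to the system. We call $H,F,G,E,g_0^\pm$ the *model*. Any prescribed subset of its entries may be private.

**Assumption 1.** The matrix $H$ is symmetric positive semidefinite, $d\ge2$, and the first $r$ rows of $G$ form the identity. All entries of the model, $x(t)$, $f$ and $g^\pm$ are integer multiples of $2^{-l}$ of magnitude at most $2^l$, and $n\le 2^l$.

Thus (1) is the problem after its data have been quantized. Let $\operatorname{viol}(U)$ be the least $\theta\ge0$ with $g^--\theta\mathbf 1\preceq GU\preceq g^++\theta\mathbf 1$. Let $\theta^*$ be its minimum, and let $U^*$ minimize $J$ on the compact set where $\operatorname{viol}=\theta^*$. Put $J^*=J(U^*)$. If (1) is feasible, then $\theta^*=0$ and $J^*$ is its optimal value.

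**Definition 1.** For $0<\epsilon\le1$, a vector $U$ is an **$\epsilon$-solution** if $\operatorname{viol}(U)\le\theta^*+\epsilon$ and $J(U)\le J^*+\epsilon$.

*Notation:* Products $\circ$, quotients and scalar functions of vectors act entrywise. We set

$$L=l+\lceil\log_2(d/\epsilon)\rceil+10,\qquad \Gamma=d\,2^l,\qquad Y=2^{3L},\qquad D=2d+1,$$

so that $Y\ge2^{30}\Gamma^3/\epsilon$.

### A. Solution without privacy requirements

We minimize $J(U)+DY\theta$ over $v=(U,\theta)$ subject to $s=b-Cv\succeq0$, where

$$C=\begin{bmatrix}G&-\mathbf 1\\-G&-\mathbf 1\\0&-1\end{bmatrix},\qquad b=\begin{bmatrix}g^+\\-g^-\\0\end{bmatrix}\in\mathbb R^D.$$

The matrix $C$ has full column rank. Put $\tilde H=\operatorname{diag}(H,0)$ and $\tilde f=(f,DY)$. A pair $(v,y)$ is **interior** if

$$s\succ0,\qquad y\succ0,\qquad \tilde Hv+\tilde f+C^\top y=0. \tag{2}$$

Let $\hat f\in\mathbb R^d$ be $f$ padded with zeros. Substitution shows that the following pair is interior:

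$$v=(0,Y),\qquad s=b+Y\mathbf 1,\qquad y=Y\mathbf 1+\tfrac12(-\hat f,\hat f,0). \tag{3}$$

**Lemma 1.** Under Assumption 1, every interior pair satisfies $y\preceq DY\mathbf 1$ and

$$J(U)\le J^*+s^\top y,\qquad \operatorname{viol}(U)\le\theta\le\theta^*+(6\Gamma^3+s^\top y)/Y.$$

*Proof.* The last row of the equation in (2) reads $\mathbf 1^\top y=DY$, which gives the first claim. Let $s^*\succeq0$ be the slack of $v^*=(U^*,\theta^*)$. By convexity,

$$J(U)-J^*+DY(\theta-\theta^*)\le(\tilde Hv+\tilde f)^\top(v-v^*)=y^\top(s-s^*)\le s^\top y.$$

Since $s\succ0$, we have $\theta\ge\operatorname{viol}(U)\ge\theta^*$, and the bound on $J(U)$ follows.

Next, $\theta^*\le\operatorname{viol}(0)\le2^l$, so $\|U^*\|_\infty\le2^{l+1}$ and $J^*\le4\Gamma^3$. Also $\|U\|_\infty\le2^{l+1}+\theta-\theta^*$, so $J(U)\ge f^\top U\ge-2\Gamma^3-\Gamma(\theta-\theta^*)$. Substitute these bounds above and use $DY-\Gamma\ge Y$. ∎

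Newton steps will use only estimates $\bar s,\bar y\succ0$ of $s,y$. Define $W=\operatorname{diag}(\bar y/\bar s)$ and $K=\tilde H+C^\top WC\succ0$. The step associated with $h\in\mathbb R^D$ is

$$\Delta v=-K^{-1}C^\top(\bar y\circ h),\qquad \Delta s=-C\Delta v,\qquad \Delta y=\bar y\circ h-W\Delta s. \tag{4}$$

It satisfies

$$\tilde H\Delta v+C^\top\Delta y=0,\qquad \frac{\Delta s}{\bar s}+\frac{\Delta y}{\bar y}=h,\qquad \Delta s^\top\Delta y=\Delta v^\top\tilde H\Delta v\ge0. \tag{5}$$

### B. Privacy objectives

The client has a private channel to each of two servers, $S_1$ and $S_2$. As in [1], the servers follow the protocol and do not collude, and privacy is required against each of them. The security parameter is $\sigma$. The numbers $n,d,L$ and the number of time steps are public and bounded by arbitrary polynomials in $\sigma$.

To cover closed-loop operation, let a *plant* be any interactive algorithm of polynomial size that chooses the private model entries and then produces each $x(t)$ from the earlier control inputs, subject to Assumption 1. The *view* of a server consists of its setup data and all messages it receives.

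**Definition 2.** A protocol is **private** if, for each server, there is a probabilistic polynomial-time simulator that receives only the public data and whose output is, for every plant, computationally indistinguishable from that server's view of the entire execution.

Indistinguishability is with respect to polynomial-size circuits. The client's output is approximate and may depend on the protocol's randomness, as it does in the two-server protocol of [1].

## III. Partially homomorphic cryptosystem

Let $N_\sigma$ be the product of two distinct random $\sigma$-bit primes congruent to $3$ modulo $4$. Its Euler totient $\varphi$ is four times an odd number.

**Assumption 2** (decisional composite residuosity [20]). Given $N_\sigma$, a random $N_\sigma$-th power in $\mathbb Z^*_{N_\sigma^2}$ is computationally indistinguishable from a random element of this group.

We use two published results.

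**Fact 1** (Damgård and Jurik [21]). Let $\varsigma\ge1$ be polynomially bounded. In $\mathbb Z^*_{N_\sigma^{\varsigma+1}}$, the elements congruent to $1$ modulo $N_\sigma$ form a cyclic group of order $N_\sigma^\varsigma$ generated by $1+N_\sigma$. Logarithms in this group are computable in polynomial time without the factorization. Under Assumption 2, the encryption $[[\mathsf b]]=(1+N_\sigma)^{\mathsf b}\varrho^{N_\sigma^\varsigma}$, with $\varrho$ a random unit, is semantically secure.

**Fact 2** (Naor and Reingold [22]). If such moduli are hard to factor, there is a pseudorandom function $\mathsf F_k:\{0,1\}^\sigma\to\{0,1\}$ computed by a polynomial-size threshold circuit of constant depth, which can be generated efficiently together with the key.

Assumption 2 implies the hypothesis of Fact 2. We take the description of the circuit as the key, so that $\mathsf F_k(i)$ is computable from $(k,i)$ in logarithmic space.

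We also recall the multiplication of [10], [11]. Let $\psi$ be a multiple of $\varphi$. Integers $\langle Z\rangle_1,\langle Z\rangle_2$ are **shares** of an integer $Z$ if

$$\langle Z\rangle_2-\langle Z\rangle_1=\psi Z. \tag{6}$$

Given $[[\mathsf b]]$, server $S_j$ computes $X_j=[[\mathsf b]]^{\langle Z\rangle_j}$. The unit group has order $\varphi N_\sigma^\varsigma$, so $X_2=X_1(1+N_\sigma)^{\psi\mathsf bZ}$. In particular, $X_1$ and $X_2$ have the same residue $X'\in[1,N_\sigma)$ modulo $N_\sigma$. The locally computable numbers $o_j=\log_{1+N_\sigma}(X_j/X')$ therefore satisfy

$$o_2-o_1\equiv\psi\,\mathsf bZ\pmod{N_\sigma^\varsigma}. \tag{7}$$

## IV. Two-server architecture

Identity (7) multiplies a shared value by an encrypted bit. It does not multiply two shared values. The following standard model has the same restriction.

A **program** on a bit string is a list of integer registers starting with $Z_0=1$. Each later register is the sum or difference of two earlier ones, or the product of an earlier one with a bit of the string. The *value* of the program is its last register times $2^{-l_P}$, for a public integer $l_P\ge0$. Its *size* is the number of registers. It has *height* at most $\mathcal B$ if $l_P\le\mathcal B$ and, for every string, all registers have magnitude at most $2^{\mathcal B}$.

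**Lemma 2.** Programs for the following quantities can be constructed in polynomial time.

1. Any function computable in logarithmic space from the string and public tables, whose values are multiples of $2^{-\mathcal B}$ of magnitude at most $2^{\mathcal B}$. The height is $O(\mathcal B)$. For a Boolean function, all registers are $0$ or $1$.
2. The sum of $j$ given programs of height $\mathcal B$, with height $O(\mathcal B+\log j)$, and their product, with height $j\mathcal B$.
3. The number $j!\det K$ and the entries of $j!\operatorname{adj}K$, for a $j\times j$ matrix $K$ whose entries are given programs of height $\mathcal B$. The height is $O(j(\mathcal B+\log j))$.

*Proof.* (1) Each output bit is computed by an acyclic deterministic branching program of polynomial size. Keep a register indicating whether each node is visited. If a node with register $Z$ reads the bit $\mathsf b$, its outgoing edges have indicators $\mathsf bZ$ and $Z-\mathsf bZ$. A node's indicator is the sum over its incoming edges, at most one of which is used. Assemble the positive and negative parts of the output from their bits by doubling and adding, and subtract.

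(2) For sums, align the exponents $l_P$ by doubling. To multiply a register $Z$ by a program, run that program with $Z_0$ replaced by $Z$.

(3) Rescale $K$ to an integer matrix and use the Leverrier–Faddeev recursion [23, Ch. IV] with its denominators cleared:

$$M_1=I,\qquad M_{i+1}=\operatorname{tr}(KM_i)I-iKM_i.$$

It gives $jM_j=j!\operatorname{adj}K$ and $\operatorname{tr}(KM_j)=j!\det K$. Every product is an existing register times an entry of $K$, so it costs one run of that entry's program. Each iteration increases the height by $O(\mathcal B+\log j)$. ∎

A **tape algorithm** starts from a secret string, the tape, which holds each private input bit as the XOR of two cells. It then performs a public, fixed sequence of *reads*, grouped into rounds.

A read is specified by a program on the tape written in earlier rounds and by integers $l_{\rm int},l_{\rm frac}\ge0$. Its *cost* is $w=l_{\rm int}+l_{\rm frac}+2$. If the program has value $V$, the read appends two $w$-bit numbers whose difference is congruent modulo $2^w$ to

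$$\lfloor2^{l_{\rm frac}}V\rfloor\quad\text{or}\quad\lceil2^{l_{\rm frac}}V\rceil. \tag{8}$$

If $|V|\le2^{l_{\rm int}}$, the difference determines the integer in (8). Multiplying it by the *resolution* $2^{-l_{\rm frac}}$ gives the *reading*, whose error is less than the resolution. The reading is exact when $V$ is a multiple of the resolution.

The final reads are delivered to the client. A run is *legal* if every read satisfies (8), regardless of how the two numbers and the rounding are chosen. The *height* of the algorithm is a bound $\mathcal B$ on all program heights and all $l_{\rm int}$.

---

**Protocol 1: Two-server execution of a tape algorithm of height $\mathcal B$**

1. *Setup, performed once by the client.* Generate $N_\sigma$ and the least $\varsigma$ with $N_\sigma^\varsigma\ge2^{3\mathcal B+3\sigma+2}$. Set $\psi=\varphi\cdot\big((\varphi/4)^{-1}\bmod2^{2\mathcal B+2}\big)$. Choose an integer $\langle1\rangle_1$ uniformly in $[0,2^{2\mathcal B+3\sigma+2})$ and set $\langle1\rangle_2=\langle1\rangle_1+\psi$. Generate independent keys $k_0,k_1,k_2$ for $\mathsf F$. Give $S_j$ the values $N_\sigma,\langle1\rangle_j,k_0,k_j$. Give both servers the same encryptions of the bits of $k_1$ and $k_2$.
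2. *Write.* To write a bit $\mathsf b$ in cell $i$, server $S_j$ sends $\mathsf b\oplus\mathsf F_{k_j}(i)$ to the other server. Cell numbers are never reused.
3. *Upload.* The client splits each input bit into two random XOR shares and sends one to each server. Each server writes its share.
4. *Evaluate.* Sums and differences are applied to the shares locally. A tape bit is a Boolean program in the key bits, by Fact 2 and Lemma 2(1). To multiply $Z$ by it, run that program with $Z_0$ replaced by $Z$. To multiply by a key bit, $S_j$ computes $o_j$ as in (7) and takes $(o_j+o)\bmod N_\sigma^\varsigma$ as its share. The common offset $o$ consists of $\lceil\log_2N_\sigma^\varsigma\rceil+\sigma$ fresh output bits of $\mathsf F_{k_0}$.
5. *Read.* If $Z$ is the last register, $S_j$ computes the window $\lfloor2^{l_{\rm frac}-l_P-2}\langle Z\rangle_j\rfloor\bmod2^w$. It writes the window or, for a final read, sends it to the client.

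---

**Theorem 1.** Under Assumption 2, Protocol 1 is private for every tape algorithm of polynomial size and height. Except with negligible probability, its runs are legal at all time steps. The servers exchange at most $2w$ bits per read of cost $w$, and two bits per uploaded bit. The setup has $\mathcal B\cdot\operatorname{poly}(\sigma)$ bits.

*Proof.* The communication bounds follow from the description, because the keys have $\operatorname{poly}(\sigma)$ bits and each ciphertext has $O(\mathcal B+\sigma)$ bits.

*Correctness.* By construction, $\psi\equiv4\pmod{2^{2\mathcal B+4}}$ and $0<\psi<2^{2\mathcal B+2\sigma+2}$. Equation (6) holds for $Z_0$ and is preserved by sums and differences. By (7), a multiplication preserves it unless adding $\psi\mathsf bZ$ to the new first share leaves $[0,N_\sigma^\varsigma)$. Call this event a wrap.

All registers, including those used to recover tape bits, have magnitude at most $2^{\mathcal B}$. With truly random offsets, the first wrap thus occurs at any given multiplication with probability at most $2^{-\sigma}+\psi2^{\mathcal B}/N_\sigma^\varsigma\le2^{1-\sigma}$. An efficient algorithm with oracle access to $\mathsf F_{k_0}$ can generate the rest of the setup, run the closed loop and detect wraps. Hence wraps have negligible probability in the real execution as well.

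Without wraps, $\langle Z\rangle_2\equiv\langle Z\rangle_1+4Z\pmod{2^{2\mathcal B+4}}$. After multiplication by $2^{l_{\rm frac}-l_P-2}$, the two shares differ by $2^{l_{\rm frac}}V$ plus a multiple of $2^w$, because $l_P,l_{\rm int}\le\mathcal B$. Taking floors gives (8).

*Privacy.* We change the experiment that produces the view of $S_1$ in four steps.

First, the experiment keeps the unmasked tape, evaluates $Z$ on it in the clear, and computes the window of $S_2$ from $\langle Z\rangle_1+4Z$. This changes nothing unless a wrap occurs.

Second, it samples the initial share of $S_1$ directly and discards that of $S_2$. The experiment, including the plant, now runs without $\psi$ or the factorization.

Third, all encrypted key bits are replaced by encryptions of zero. This is indistinguishable by Fact 1.

Fourth, $k_2$ is now used only to mask the messages of $S_2$, so $\mathsf F_{k_2}$ can be replaced by a random function.

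In the resulting view, all messages from $S_2$ and from the client are independent uniform strings of public lengths. The setup consists of a modulus, a uniform integer, two random keys and encryptions of zero. The simulator samples these directly.

For $S_2$, compute the other window from $\langle Z\rangle_2-4Z$. In the second step, replacing $\langle1\rangle_2$ by a uniform integer in $[0,2^{2\mathcal B+3\sigma+2})$ changes the distribution by at most $2^{-\sigma}$. The other steps are identical. ∎

## V. Interior point MPC with sparse corrections

Write $\xi=(s,y)\in\mathbb R^{2D}$. The tape will hold only a coarse estimate of $\xi$ on a logarithmic grid, encoded as a sequence of corrections by one grid point.

Let $\beta=4\lceil\log_2(400D)\rceil$, and let $\delta$ be the largest power of two with $\beta\delta\le10^{-3}$. Then $2^{-16}/d<\delta<10^{-4}$ and $1/\delta=O(\log d)$. Set

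$$q=\lceil\sqrt{2D}\rceil,\qquad \eta=\frac{\delta}{50q},\qquad T=\frac{7L}{\eta},\qquad \mu_\tau=Y^2e^{-\eta\tau}.$$

A secret counter $\tau$ gives the number of Newton steps taken.

*Estimates.* Fix a public table of positive dyadic numbers with $|\ln\operatorname{Exp}(a)-\delta a|\le\delta^2$ for integers $a$. Each coordinate $\xi_i$ has an integer label $a_i$. The estimates used in (4) are

$$\bar s_i=1/\operatorname{Exp}(-a_i),\qquad \bar y_i=\operatorname{Exp}(a_{D+i}).$$

The tracking error $\rho_i$ and its computable substitute $e_i$ are

$$\rho_i=\delta^{-1}\ln\xi_i-a_i,\qquad e_i=\delta^{-1}\big(\xi_i\operatorname{Exp}(-a_i)-1\big).$$

*Directions.* We measure centrality by

$$c=\ln(s\circ y/\mu_\tau),\qquad \Phi(c)=\sum_{i=1}^D\cosh(\beta c_i).$$

Put $\bar c_i=\delta(a_i+a_{D+i})-\ln\mu_\tau$. A second public table, indexed by $a_i+a_{D+i}$ and $\tau$, gives an integer $\gamma_i$ within $1$ of $\sinh(\beta\bar c_i)$.

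Let $\Omega=(r+1)!\det K$, and suppose that an integer $j_\Omega$ satisfies

$$2^{j_\Omega-1}\le\Omega\le2^{j_\Omega+1}. \tag{9}$$

If $\gamma\ne0$, define the integer $j_\gamma$ by $2^{j_\gamma-1}<\|\gamma\|_2\le2^{j_\gamma}$ and put $\omega=\delta\,2^{-j_\Omega-j_\gamma-2}$. Otherwise put $\omega=0$. We use

$$h=-\omega\Omega\gamma,\qquad\text{so that}\quad \delta/16\le\|h\|_2\le\delta/2\quad\text{if }\gamma\ne0. \tag{10}$$

The factor $\Omega$ cancels the denominator of $K^{-1}$ in (4). This removes the division while keeping the linear equation in (2) exact.

*Tests.* Let $\nu=\lceil\log_2(2D)\rceil$ and $p=2\nu+2$. Place the coordinates at the leaves of a complete binary tree of depth $\nu$, with $e_i=0$ at unused leaves. Identify a node with its set $I$ of leaves and put $\Lambda(I)=\sum_{i\in I}e_i^p$. A node $j$ levels above the leaves *passes* if the reading of $\Lambda(I)$ at resolution $1/2$ is at least $\frac32\,4^j$.

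---

**Protocol 2: One MPC step, as a tape algorithm**

*Input:* the model and $x(t)$. *Output:* the control input, to the client.

1. Start from (3), with $\tau=0$ and all $a_i$ equal to a public integer within $1$ of $\delta^{-1}\ln Y$.
2. Repeat lines 3–6 for $2T+4q$ epochs.
3. *Search.* Start with the root as the only candidate. At each level, test the candidates and record on the tape the first $q$ that pass, or all that pass if there are fewer. Their children are the next candidates.
4. *Correct.* For each recorded leaf $i$, read $e_i$ at resolution $1/2$ and add the sign of the reading to $a_i$.
5. *Normalize.* Obtain $j_\Omega$ satisfying (9) for the corrected labels, by the read described in Section VI.
6. *Step.* If fewer than $q$ leaves were recorded and $\tau<T$, apply (4) with (10) and increase $\tau$ by one.
7. After the last epoch, read $U_{1:m}$ to the client at resolution $1/Y$.

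---

Lists are padded with empty entries, so the sequence of reads is fixed. Line 6 involves no communication, and the servers do not learn whether its condition holds.

We will maintain the invariant

$$(v,y)\text{ is interior},\qquad \|\rho\|_\infty\le3,\qquad \Phi(c)\le200D. \tag{11}$$

It implies

$$\|c\|_\infty\le\tfrac14,\qquad |e_i-\rho_i|\le0.05. \tag{12}$$

The first bound follows from $e^{\beta|c_i|}\le400D$. For the second, write $\xi_i\operatorname{Exp}(-a_i)=e^z$. Then $|z-\delta\rho_i|\le\delta^2$ and $|e^z-1-z|\le z^2\le16\delta^2$, so $|e_i-\rho_i|\le17\delta$.

**Lemma 3.** Suppose the readings in line 3 are accurate to their resolution. Every recorded leaf has $|e_i|\ge1$. If fewer than $q$ leaves are recorded, they include every $i$ with $|e_i|\ge2$.

*Proof.* A passing node at level $j$ has $\Lambda\ge4^j$, and a tested node with $\Lambda\ge2\cdot4^j$ passes. The case $j=0$ gives the first claim.

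A passing internal node has a child with $\Lambda\ge4^j/2=2\cdot4^{j-1}$, and this child passes. Hence the number of recorded nodes never decreases from one level to the next. If it ends below $q$, no passing node was discarded. When $|e_i|\ge2$, every node containing $i$ has $\Lambda\ge2^p\ge2\cdot4^\nu$, so the search reaches and records $i$. ∎

**Lemma 4.** Suppose that (9) and (11) hold before a step in line 6. Then the new pair is interior, $\|\ln\xi^+-\ln\xi\|_2\le\frac34\delta$, and $\Phi(c^+)\le200D$.

*Proof.* Let $\bar\xi=(\bar s,\bar y)$ and $z=\Delta\xi/\bar\xi$. We have $|\ln(\bar\xi_i/\xi_i)|\le3\delta+\delta^2$. By (12), $|\ln(\bar s_i\bar y_i/\mu_\tau)|\le1/3$, so the weights $\bar s_i\bar y_i$ are within a factor $e^{2/3}<2$ of each other. By (5),

$$\sum_i\bar s_i\bar y_i(z_i^2+z_{D+i}^2)=\sum_i\bar s_i\bar y_ih_i^2-2\Delta s^\top\Delta y\le\sum_i\bar s_i\bar y_ih_i^2.$$

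Thus $\|z\|_2\le\sqrt2\|h\|_2\le\delta/\sqrt2$.

Now $\xi_i^+/\xi_i=1+z_i\bar\xi_i/\xi_i$ and $|\bar\xi_i/\xi_i-1|\le4\delta$. So $\xi^+\succ0$, and the new pair is interior by (5). Using $|\ln(1+\alpha)-\alpha|\le\alpha^2$ for $|\alpha|\le1/2$, we get

$$|\ln(\xi_i^+/\xi_i)-z_i|\le5\delta|z_i|.$$

This proves the second claim. Since $z_i+z_{D+i}=h_i$, it also gives $c^+=c+h+\zeta$ with

$$\|\zeta\|_2\le5\delta^2+\eta\sqrt D\le0.021\,\delta,\qquad \|c^+-c\|_2\le\delta.$$

If $\Phi(c)<100D$, then $\Phi(c^+)\le e^{\beta\delta}\Phi(c)\le200D$.

Otherwise, put $\chi=\|\cosh(\beta c)\|_2\ge100\sqrt D$ and $\gamma^*=\sinh(\beta c)$. Then $0.99\chi\le\chi-\sqrt D\le\|\gamma^*\|_2\le\chi$. We have $\|\bar c-c\|_\infty\le6\delta$ and $|\sinh(\alpha+\alpha')-\sinh\alpha|\le(e^{|\alpha'|}-1)\cosh\alpha$. Therefore

$$\|\gamma-\gamma^*\|_2\le\sqrt D+(e^{6\beta\delta}-1)\chi\le0.02\chi.$$

Hence $\|\gamma\|_2\ge0.97\chi$ and $\langle\gamma^*,\gamma\rangle/\|\gamma\|_2\ge0.95\chi$. By (10), $\langle\gamma^*,h\rangle\le-0.059\,\chi\delta$. Along the segment from $c$ to $c^+$, each term of $\Phi$ grows by a factor of at most $e^{\beta\delta}<2$. Taylor's theorem gives

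$$\Phi(c^+)-\Phi(c)\le\beta\langle\gamma^*,h+\zeta\rangle+\beta^2\chi\delta^2\le\beta\chi\delta\,(-0.059+0.021+0.001)<0.$$

So $\Phi(c^+)\le 200D$ in this case too. ∎

**Theorem 2.** Under Assumption 1, invariant (11) holds in Protocol 2 for as long as all readings are accurate to their resolution and line 5 satisfies (9). If this is so throughout, the client obtains the first $m$ entries of an $\epsilon$-solution.

*Proof.* *Invariant.* At (3), $|\xi_i/Y-1|\le2^{-2L}$, so $|\ln(\xi_i/Y)|\le\delta$. Hence $\|\rho\|_\infty\le2$ and $\Phi(c)\le2D$.

By Lemma 3 and (12), a recorded leaf has $|\rho_i|\ge0.95$, and its reading has the sign of $\rho_i$. Its correction lowers $|\rho_i|$ by at least $0.9$ and leaves $|\rho_i|\le2$. Corrections change neither $\xi$ nor $c$, so they preserve (11).

If a step follows, every unrecorded coordinate has $|\rho_i|\le2.05$, again by Lemma 3 and (12). By Lemma 4, the step changes $\rho$ by at most $3/4$ in Euclidean norm, and (11) is preserved.

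*Number of steps.* Initially $\|\rho\|_1\le4D\le2q^2$. A step raises $\|\rho\|_1$ by at most $\frac34\sqrt{2D}\le\frac34q$. The corrections in an epoch with $q$ recorded leaves lower it by at least $0.9q$. If the protocol ended with $\tau<T$, there would be more than $T+4q$ such epochs. This would require $0.9q(T+4q)\le2q^2+\frac34qT$, which is false. So all $T$ steps are taken.

*Accuracy.* We have $\mu_T=2^{6L}e^{-7L}\le2^{-L}$, and (12) gives $s^\top y\le2D\mu_T\le\epsilon/4$. By Lemma 1, the final $U$ is an $(\epsilon/4)$-solution.

Replace its first $m$ entries by their readings. Both vectors lie in the cube $\|U\|_\infty\le2^{l+2}$, on which

$$\|\nabla J\|_1\le5\Gamma^2. \tag{13}$$

The cost changes by at most $5\Gamma^2/Y$ and the violation by at most $\Gamma/Y$. Both changes are below $\epsilon/4$. ∎

## VI. Fixed-point arithmetic

It remains to exclude overflow and to show that everything read in Protocol 2 is the value of a small program.

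### A. Ranges and costs of the reads

Suppose (11) holds. Then $s^\top y\le2DY^2$, so Lemma 1 bounds $\theta$ and all $y_i$ by $2^{O(L)}$. The slacks obey a bound of the same form, because they are positive, $s_D=\theta$, and $s_i+s_{d+i}=g_i^+-g_i^-+2\theta$ for $i\le d$. Since also $s_iy_i\ge\mu_T/2$,

$$2^{-O(L)}\le\xi_i\le2^{O(L)},\qquad |a_i|=O(L/\delta),\qquad |\gamma_i|\le300D.$$

The last bound uses $\Phi(c)\le200D$ and $\|\bar c-c\|_\infty\le6\delta$. All implied constants are absolute.

Both tables can therefore be restricted to polynomial size, with entries of $O(L)$ bits, and computed in polynomial time. We clamp all labels, counters, exponents and table values to their ranges. This has no effect under (11), and it makes the height bounds below valid for arbitrary tapes.

*Lines 3, 4 and 7.* We have $\Lambda(I)\le2D\cdot3.05^p=2^{O(\log d)}$, so a test costs $O(\log d)$. A node is recorded by reading its index exactly, also at cost $O(\log d)$. There are $\nu+1$ levels, each with at most $2q$ tests and $q$ records. Line 4 costs $O(q)$, and line 7 costs $O(mL)$.

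*Line 5.* The entries of $K$ have $O(L)$ bits and $r\le d$. So $\Omega$ is a positive dyadic number of $O(dL)$ bits. In the first epoch we read it exactly.

In a later epoch, at most $q$ labels change. Each change multiplies one diagonal entry of $W$ by a factor in $[1/2,2]$. For a positive semidefinite $K_0$ and a vector $z$,

$$\det(K_0+\alpha zz^\top)=\det K_0+\alpha\,z^\top\operatorname{adj}(K_0)z$$

is affine in $\alpha$ with nonnegative coefficients. Thus each change multiplies $\Omega$ by a factor in $[1/2,2]$.

With the previous $j_\Omega$, it follows that $2^{-j_\Omega}\Omega\in[2^{-q-1},2^{q+1}]$. We read this number at resolution $2^{-q-3}$, with cost $O(q)$ and relative error at most $1/4$. We then add to $j_\Omega$ the integer $j$ for which the reading lies in $[\frac342^j,\frac322^j)$. This restores (9).

Choose each $l_{\rm int}$ according to these ranges. In a legal run, if all earlier readings were accurate, then (11) holds by Theorem 2. The next value is then within range, and its reading is accurate too. By induction, **every legal run satisfies the hypothesis of Theorem 2**.

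Apart from the first read of $\Omega$, an epoch costs $O(q\log^2d)$ and takes $O(\log d)$ rounds. There are $2T+4q=O(\sqrt d\,L\log d)$ epochs, so in total

$$\text{cost}=O(dL\log^3d),\qquad \text{rounds}=O(\sqrt d\,L\log^2d). \tag{14}$$

### B. Exact representation of the iterates

**Lemma 5.** Under Assumption 1, Protocol 2 is a tape algorithm of height $O(dL\log d)$, whose programs can be constructed in time polynomial in $n,d,L$.

*Proof.* We first consider the discrete quantities. A reading is the difference of two strings on the tape. Each recorded list is obtained by scanning the preceding list and its test readings. For any given epoch, $a_i$ is its initial value plus a sum of recorded signs, and $j_\Omega$ is a sum of increments, each determined by one reading. The counter $\tau$ is the number of earlier epochs with fewer than $q$ leaves, capped at $T$.

All of these are computable from the tape in logarithmic space. So are $\operatorname{Exp}(\pm a_i)$, $\gamma_i$, $j_\gamma$ and $\omega$, where we set $\omega=0$ in epochs without a step. By Lemma 2(1), they have programs of height $O(dL)$, and the table values have height $O(L)$.

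By Lemma 2(1) and (2), the entries of $f$, $b$, $C$, of the initial pair, and of $W$ and $K$ in each epoch have programs of height $O(L)$. By Lemma 2(3), $\Omega$ and the entries of $\mathcal M=(r+1)!\operatorname{adj}K$ have programs of height $O(dL)$. Substituting (10) into (4) gives

$$\Delta v=\omega\,\mathcal MC^\top(\bar y\circ\gamma),\qquad \Delta s=-C\Delta v,\qquad \Delta y=-\omega\Omega\,\bar y\circ\gamma+WC\Delta v. \tag{15}$$

These expressions involve only the problem data and the discrete quantities of one epoch. They do not call the programs for earlier iterates. The current iterate is (3) plus the sum of (15) over the completed epochs. It is therefore obtained by a constant number of nested applications of Lemma 2, however many epochs have passed. So $U_i$, $\xi_i$, $e_i$ and $2^{-j_\Omega}\Omega$ have programs of polynomial size and height $O(dL)$.

Finally, for a secretly selected node $I$, write $\Lambda(I)=\sum_{i=1}^{2D}\mathbf 1[i\in I]\,e_i^p$. The indicator is computable in logarithmic space. Lemma 2 gives polynomial size and height $O(p\,dL)=O(dL\log d)$. A secretly selected $e_i$ is handled in the same way, with exponent one. ∎

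**Theorem 3.** Let Assumptions 1 and 2 hold, and let the two servers be semi-honest and non-colluding. Protocol 2, executed through Protocol 1, is private. Except with negligible probability, at every time step the client obtains the first $m$ entries of an $\epsilon$-solution of (1). Per time step:

- the servers exchange $O(dL\log^3d+nl)$ bits in $O(\sqrt d\,L\log^2d)$ rounds;
- the client sends $O(nl)$ bits, receives $O(mL)$ bits, and does work linear in these lengths;
- each server runs in time polynomial in $\sigma,n,d,L$.

The one-time communication is $dL\log d\cdot\operatorname{poly}(\sigma)$ bits, plus $O(l)$ bits for each private entry of the model.

*Proof.* Upload the private model entries once and the state at each time step. The programs of a time step use only the model cells and the cells written during that step. By Lemma 5, Theorem 1 applies with $\mathcal B=O(dL\log d)$. It gives privacy, legality and the size of the setup. Section VI-A and Theorem 2 give correctness, and (14) gives the communication. ∎

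For the problem studied in [1], we also obtain exact feasibility and a bound on the distance to the optimal input.

**Corollary 1.** In Theorem 3, suppose that the only constraint is a nonempty input box, so that $d=Nm$, and that $H\succ0$ has condition number at most a public $\kappa$. For $0<\epsilon_u\le1$, the client can obtain a feasible input within Euclidean distance $\epsilon_u$ of the optimal one, with $L=O(l+\log(d\kappa/\epsilon_u))$.

*Proof.* The client clips her output to the box. Clipping the whole $\epsilon$-solution moves each entry by at most $\epsilon$. By (13), the clipped vector $U'$ has $J(U')-J^*\le6\Gamma^2\epsilon$. Strong convexity gives $\|U'-U^*\|_2^2\le12\Gamma^2\epsilon/\lambda_{\min}(H)$. The diagonal entries of $H$ are at least $2^{-l}$, so $\lambda_{\min}(H)\ge2^{-l}/\kappa$. Take $\epsilon=2^{-l}\epsilon_u^2/(12\Gamma^2\kappa)$. ∎

**Remark 1.** The multipliers of (1) may be arbitrarily large. Those of the penalized problem are at most $DY$, and this bound enters the communication only through its logarithm. The price is that state constraints hold up to $\epsilon$.

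## VII. Trade-off

For input constraints, the two-server protocol of [1], run for the standard number of iterations, exchanges on the order of $d\,l\sqrt\kappa\log(1/\epsilon_u)$ ciphertexts. Corollary 1 needs $O\big(d\,(l+\log(d\kappa/\epsilon_u))\log^3d\big)$ bits, apart from the upload. The saving is paid for with local computation, since the servers evaluate exact determinants using ciphertexts of $O(dL\log d+\sigma)$ bits. Our constants are also large. We have not implemented the protocol and make no claim of a practical speed-up.

The standard encoding of circuits as linear programs [24] shows what a smaller exponent of $d$ would imply.

**Proposition 1.** Suppose that, for some $\alpha>0$, a private two-server protocol delivers the first entry of an $\epsilon$-solution for all instances of (1) with a public model that satisfy Assumption 1, using $d^{1-\alpha}L^{O(1)}+O(nl)$ bits after setup. Then every circuit with $n$ inputs, one output, $S\ge n$ two-input NAND gates and depth $\ell$ can be evaluated privately in the same architecture with $S^{1-\alpha}(\ell+\log S)^{O(1)}+O(n\log 2n)$ bits after setup.

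*Proof.* Use one variable per input and per gate, with the output first, and take $H=0$ and $F=0$. Impose $x_i\le U_i\le x_i$ on the inputs and $0\le U_o\le1$ on the gates. For a gate $o$ with inputs $i,j$, add

$$1\le U_o+U_i\le2,\qquad 1\le U_o+U_j\le2,\qquad 0\le U_o+U_i+U_j\le2.$$

The true wire values are feasible. Consider a vector with violation at most $\epsilon$. If the true value of $i$ is zero, then $1-U_i-\epsilon\le U_o\le1+\epsilon$, and likewise for $j$. If both true values are one, then $-\epsilon\le U_o\le2-U_i-U_j+\epsilon$.

So the error at a gate is at most $\epsilon$ plus the sum of the errors at its inputs, and the output error is at most $2^{\ell+1}\epsilon$. For $\epsilon=2^{-\ell-3}$, rounding recovers the output. Here $d=n+4S$, $l=O(\log 2n)$ and $L=O(\ell+\log S)$. ∎

To our knowledge, no such saving is known under Assumption 2, even for general circuits of polylogarithmic depth. Proposition 1 is not an impossibility result, since fully homomorphic encryption achieves its conclusion under other assumptions.

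## VIII. Conclusion

Under decisional composite residuosity, two semi-honest, non-colluding servers can privately compute an approximate solution of a linear MPC problem with input and state constraints. After a reusable setup and the upload of the state, their communication is nearly linear in the number of constraints and linear in the number of bits of precision. The iterate is never transmitted, because the servers can evaluate it exactly from a short secret record of corrections.

Two questions remain open. The first is whether the same communication is possible with local computation close to that of a plaintext solver. The second is whether $d$ can be replaced by the number of decision variables when the constraints are far more numerous.
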